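\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Rainbow Differential Privacy\\ by Shifting a Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rainbow differential privacy, every dataset in a graph ranks the possible outputs, and a mechanism is prescribed wherever two rankings meet. Zhou et al.\ showed that a homogeneous prescription has at most one optimal extension, that this extension comes from line graphs, and that it has a closed form for three outputs. We give a short, self-contained proof of all three statements, for any finite number of outputs, by writing the mechanism down: draw one sample of staircase noise, subtract the distance to the boundary, and report the color of the interval in which the result lands. Privacy and optimality both follow from one identity for the noise density. The proof needs no reduction to line graphs, no recursively defined distributions, and no case analysis over colors. With truncated noise, it also covers approximate differential privacy.
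\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} asks that the distribution of a randomized answer change little when the data of one individual changes; see \cite{DR} for background. The standard mechanisms add the same noise at every dataset, and accuracy can often be gained by adapting to the dataset, as with smooth sensitivity \cite{NRS}.

For binary queries, D'Oliveira, M\'edard, and Sadeghi \cite{DMS} found the best such adaptation. They view datasets as vertices of a graph, fix the mechanism where the true answer changes, and extend it optimally. Zhou et al.\ \cite{Zhou} allowed more outputs, called colors, by giving each dataset a ranking of the colors, called a rainbow. Their main theorem states that a homogeneous boundary condition has at most one optimal $\eps$-DP extension \cite[Thm.~2]{Zhou}. They also reduce the problem to line graphs \cite[Thm.~3]{Zhou} and solve it for three colors \cite[Thms.~4, 5]{Zhou}.

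The simplest earlier proof that we know is by Gu et al.\ \cite{Gu}. It treats any number of colors and a stronger order, which compares the probabilities of the $k$ favorite colors for every $k$. For pure DP, it has three stages. First, the problem is moved to line graphs by a morphism. Second, an operator on the probability simplex is defined, and it is checked to produce a distribution and, by a three-way case distinction on colors, to respect privacy. Third, the operator is shown to be extremal and monotone, and is iterated along the line.

In this paper, we paint the real line with the colors of a rainbow, from left to right, and let each dataset output the color of the point
\[
\text{noise}\;-\;\text{distance to the boundary}.
\]
This rule makes sense on any graph, and it is private inside each region because it post-processes a noisy distance. The first two stages above are therefore not needed. Of the third, we keep only the two DP inequalities for a set of favorite colors and its complement, applied along a shortest path.

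The use of these sets, and of the stronger order, is due to \cite{Gu}. The noise is, up to translation, a staircase distribution of Geng and Viswanath \cite{GV} and the Tulap distribution of Awan and Slavkovi\'c, who showed that its distribution function solves the extremal recursion for two outcomes \cite[Lems.~5.2, 6.1]{AS}. Awan and Vadhan observed that its quantile function turns DP into a Lipschitz condition \cite[Cor.~4.3]{AV}. Thresholding a noisy distance goes back to \cite{DL}, and obtaining optimal mechanisms by post-processing one fixed mechanism goes back to \cite{GRS}. Our contribution is the observation that a single sample of this noise, cut at several thresholds, solves the whole rainbow problem. The proofs below assume no result from any of these works.

\section{Setting}
Let $(\D,\sim)$ be a graph of datasets, not necessarily finite or connected, and let $\V$ be a set of $q$ colors. A \emph{rainbow} is an ordering $c=(c_1,\dots,c_q)$ of $\V$, with the favorite color first. We write $S^c_k=\{c_1,\dots,c_k\}$.

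\begin{definition}
A \emph{rainbow graph} $(\D,\sim,f)$ assigns a rainbow $f(d)$ to each $d\in\D$. The \emph{region} of $c$ is $C=f^{-1}(c)$, and its \emph{boundary} $\partial C$ consists of the datasets in $C$ with a neighbor outside $C$. The \emph{depth} of $d\in C$ is $\rho(d)=\dist(d,\partial C)$, which is $\infty$ if no path joins $d$ to $\partial C$.
\end{definition}

Neighbors in different regions both have depth $0$. Neighbors in the same region have equal depths, or finite depths that differ by one.

\begin{definition}\label{def:dp}
Fix $\eps\ge0$. Random variables $X$ and $Y$, or their distributions, are \emph{close} if $\Pr[X\in S]\le e^\eps\Pr[Y\in S]$ for every event $S$, and likewise with $X$ and $Y$ exchanged. A \emph{mechanism} $\M$ assigns a random color $\M(d)$ to each dataset. It is \emph{$\eps$-DP} if $\M(d)$ and $\M(d')$ are close whenever $d\sim d'$.
\end{definition}

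We identify mechanisms that have the same output distributions.

\begin{definition}
A \emph{homogeneous boundary condition} is a distribution $m^c$ on $\V$ for each rainbow $c$. It is \emph{valid} if $m^{f(d)}$ and $m^{f(d')}$ are close whenever $d\sim d'$ and $f(d)\ne f(d')$. A mechanism $\M$ is \emph{feasible} if it is $\eps$-DP and $\M(d)$ has distribution $m^c$ for every $c$ and every $d\in\partial C$.
\end{definition}

An invalid condition violates DP on an edge between two boundary datasets, so it admits no feasible mechanism.

\begin{definition}
As in \cite{Zhou}, $\M$ \emph{dominates} $\M'$ if, for every $c$ and $d\in C$, the vector $(\Pr[\M(d)=c_k])_{k=1}^q$ is lexicographically at least the corresponding vector for $\M'$. A feasible mechanism is \emph{optimal} if no other feasible mechanism dominates it. We say that $\M$ \emph{strongly dominates} $\M'$ if
\[
\Pr[\M(d)\in S^c_k]\ge\Pr[\M'(d)\in S^c_k]
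\]
for every $c$, every $d\in C$, and every $k$.
\end{definition}

Strong domination implies domination, as one sees at the first coordinate where the two vectors differ. Since domination is antisymmetric, a feasible mechanism that strongly dominates all feasible mechanisms is the unique optimal one.

\section{Optimal Rainbow Differential Privacy}\label{sec:main}
For $\eps>0$, let $Z$ be a real random variable whose density $h(x)$ is proportional to $e^{-\eps|\lfloor x\rfloor|}$. This staircase satisfies
\begin{equation}\label{eq:h}
h(x+1)=\begin{cases}e^{\eps}h(x)&\text{if }x<0,\\ e^{-\eps}h(x)&\text{if }x\ge0.\end{cases}
\end{equation}
The distribution function $F$ of $Z$ is an increasing bijection from $[-\infty,\infty]$ to $[0,1]$. Integrating \eqref{eq:h} over a left or a right tail gives
\begin{align}
F(x+1)&=e^{\eps}F(x)&&\text{if }x\le0,\label{eq:left}\\
1-F(x+1)&=e^{-\eps}(1-F(x))&&\text{if }x\ge0.\label{eq:right}
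\end{align}

\begin{definition}\label{def:mech}
For each rainbow $c$, put $t^c_k=F^{-1}(m^c(S^c_k))$. Give the point $x$ the color $Q_c(x)=c_k$, where $k$ is the least index with $x\le t^c_k$. Define
\begin{equation}\label{eq:mech}
\M^*(d)=Q_c\big(Z-\rho(d)\big)\qquad\text{for }d\in C.
\end{equation}
\end{definition}

At infinite depth, the output is $Q_c(-\infty)=c_1$. The thresholds are nondecreasing in $k$, so $Q_c(x)\in S^c_k$ exactly when $x\le t^c_k$. Hence, at finite depth,
\begin{equation}\label{eq:law}
\Pr[\M^*(d)\in S^c_k]=F\big(t^c_k+\rho(d)\big).
\end{equation}

In the degenerate case $\eps=0$, we instead let $\M^*(d)$ have distribution $m^c$ at finite depth, and equal $c_1$ at infinite depth.

\begin{theorem}\label{thm:main}
For every rainbow graph and every valid homogeneous boundary condition, $\M^*$ is feasible and strongly dominates every feasible mechanism. Thus, a homogeneous boundary condition has exactly one optimal mechanism if it is valid, and none otherwise.
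\end{theorem}

\begin{proof}
If $\eps=0$, close distributions are equal. Then $\M^*$ is feasible, its distribution is forced at finite depth, and it outputs the favorite color elsewhere. So let $\eps>0$.

\emph{Feasibility.} By \eqref{eq:law}, $\M^*$ has distribution $m^c$ on $\partial C$. Validity therefore gives DP on edges between regions. On an edge inside $C$, we need only consider depths $i$ and $i+1$. The densities of $Z-i$ and $Z-i-1$ have ratio $e^{\pm\eps}$ everywhere, by \eqref{eq:h}. So these variables are close, and so are their images under $Q_c$.

\emph{Domination.} Let $\M$ be feasible, and fix $c$ and $k$. For every $u\in\D$, define $x_u\in[-\infty,\infty]$ by $\Pr[\M(u)\in S^c_k]=F(x_u)$. If $u\sim v$, then DP for $S^c_k$ and for its complement, with \eqref{eq:left} and \eqref{eq:right}, gives
\begin{align*}
F(x_v)&\le e^\eps F(x_u)=F(x_u+1)&&\text{if }x_u\le0,\\
1-F(x_v)&\ge e^{-\eps}(1-F(x_u))\\
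&=1-F(x_u+1)&&\text{if }x_u\ge0.
\end{align*}
In both cases $x_v\le x_u+1$. Since $x_u=t^c_k$ on $\partial C$, following a shortest path gives $x_d\le t^c_k+\rho(d)$ for every $d\in C$ of finite depth. By \eqref{eq:law}, this says that
\[
\Pr[\M(d)\in S^c_k]\le\Pr[\M^*(d)\in S^c_k].
\]
At infinite depth, the right side is $1$.
\end{proof}

This proves \cite[Thm.~2]{Zhou}, in the stronger form of \cite{Gu}. The reduction to line graphs \cite[Thm.~3]{Zhou} is now a consequence.

\begin{definition}
Let $g_\partial(d)=(f(d),\rho(d))$. The \emph{boundary rainbow graph} has vertex set $g_\partial(\D)$. The vertex $(c,i)$ has rainbow $c$, and distinct vertices are adjacent if they have adjacent preimages.
\end{definition}

\begin{corollary}
Given a valid homogeneous boundary condition, the boundary rainbow graph has a unique optimal mechanism $\M_\partial$, and $\M^*=\M_\partial\circ g_\partial$.
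\end{corollary}

\begin{proof}
The same pairs of rainbows meet in both graphs, so the condition is valid in both. The boundary vertices of the new graph are those of the form $(c,0)$. The depth of $(c,i)$ is at least $i$, because an edge changes the second coordinate by at most one. It is at most $i$, because $g_\partial$ does not lengthen paths. Thus, $g_\partial$ preserves rainbow and depth, and these determine the mechanism of Theorem~\ref{thm:main}.
\end{proof}

\section{Optimal Line Graphs for $q$-Colored Rainbows}
Equation \eqref{eq:law} already gives the optimal probabilities. We now expand it to recover the expressions of \cite{Zhou}, which assume $\eps>0$, and their $q$-color version from \cite[Sec.~5.1]{Gu}.

The \emph{$(n,c)$-line} is the path $0\sim1\sim\dots\sim n-1$ with the single rainbow $c$, where $\{0\}$ is declared to be the boundary. The only property of boundaries used in Theorem~\ref{thm:main} is that they contain the ends of all edges between regions. So the theorem applies to the line, with $\rho(i)=i$.

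Put $\tau(0)=\infty$ and, for $0<s\le1$,
\[
\tau(s)=\left\lfloor\max\left\{1-\frac{\ln(s(e^\eps+1))}{\eps},\,0\right\}\right\rfloor .
\]
This is the least integer $j\ge0$ with $e^{j\eps}s>1/(e^\eps+1)$.

\begin{theorem}\label{thm:line}
On the $(n,c)$-line, $\Pr[\M^*(i)\in S^c_k]=P_i(m^c(S^c_k))$, where, with $\tau=\tau(s)$,
\begin{equation}\label{eq:P}
P_i(s)=\begin{cases}e^{i\eps}s&\text{if }i\le\tau,\\ 1-e^{(\tau-i)\eps}(1-e^{\tau\eps}s)&\text{if }i\ge\tau.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:law}, we must evaluate $F(t+i)$ when $F(t)=s$. Taking $x=0$ in \eqref{eq:left} and \eqref{eq:right} gives $F(0)=1/(e^\eps+1)$. So \eqref{eq:left} applies while $F$ is at most this value, and \eqref{eq:right} applies afterwards. The first $\tau$ unit steps from $t$ thus multiply $F$ by $e^\eps$, and each later step multiplies $1-F$ by $e^{-\eps}$.
\end{proof}

For $c=(\texttt{blue},\texttt{red},\texttt{green})$, let $(B^*_i,R^*_i,G^*_i)$ be the optimal distribution at vertex $i$, given the boundary distribution $(B_0,R_0,G_0)$. Put $\tau_B=\tau(B_0)$ and $\tau_R=\tau(B_0+R_0)$, so that $\tau_R\le\tau_B$. The next statement is \cite[Thms.~4, 5, Cor.~1]{Zhou}.

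\begin{corollary}\label{cor:three}
We have
\begin{align*}
B^*_i&=\begin{cases}e^{i\eps}B_0&\text{if }i\le\tau_B,\\ 1-e^{(\tau_B-i)\eps}+e^{(2\tau_B-i)\eps}B_0&\text{if }i>\tau_B,\end{cases}\\
R^*_i&=\begin{cases}e^{i\eps}R_0&\text{if }i\le\tau_R,\\ R_{\mathrm{Mid}}(i)&\text{if }\tau_R\le i\le\tau_B,\\ e^{(\tau_B-i)\eps}R_{\mathrm{Mid}}(\tau_B)&\text{if }i>\tau_B,\end{cases}\\
G^*_i&=\begin{cases}1-e^{i\eps}(B_0+R_0)&\text{if }i\le\tau_R,\\ e^{(\tau_R-i)\eps}\big(1-e^{\tau_R\eps}(B_0+R_0)\big)&\text{if }i>\tau_R,\end{cases}
\end{align*}
where
\[
R_{\mathrm{Mid}}(i)=1-e^{(\tau_R-i)\eps}-e^{i\eps}B_0+e^{(2\tau_R-i)\eps}(B_0+R_0).
\]
\end{corollary}

\begin{proof}
Substitute \eqref{eq:P} into $B^*_i=P_i(B_0)$, $G^*_i=1-P_i(B_0+R_0)$, and $R^*_i=(1-B^*_i)-G^*_i$. For the last case of $R^*_i$, note that from $i=\tau_B$ onward each step multiplies both $1-B^*_i$ and $G^*_i$ by $e^{-\eps}$.
\end{proof}

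\section{Approximate Rainbow Differential Privacy}
The results of \cite{Zhou} concern pure DP only. We now show that the same proof also gives the approximate version stated in \cite[Thm.~2]{Gu}. Let $\eps\ge0$ and $0<\delta\le1$. Add $\delta$ to the right side of the inequality in Definition~\ref{def:dp}, and read \emph{valid} and \emph{feasible} accordingly.

As in \cite{AS}, we truncate the noise. For $r\ge0$, let $h(x)$ be proportional to $e^{-\eps|\lfloor x\rfloor|}$ on $I=[-r,r+1]$ and zero elsewhere. This distribution is symmetric about $1/2$, so the end intervals $[-r,1-r]$ and $[r,r+1]$ have the same mass. That mass is continuous in $r$, equals $1$ at $r=0$, and tends to $0$ as $r\to\infty$. Choose $r$ so that it equals $\delta$. Now $F$ is an increasing bijection from $I$ to $[0,1]$. We use its inverse in Definition~\ref{def:mech}, and \eqref{eq:law} still holds.

\begin{theorem}\label{thm:approx}
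With this noise, Theorem~\ref{thm:main} holds for $(\eps,\delta)$-DP.
\end{theorem}

\begin{proof}
Identity \eqref{eq:h} holds for $x\in[-r,r]$, and each of $Z$ and $Z-1$ has mass $\delta$ outside this interval. So they are close, and feasibility follows as before. Integrating \eqref{eq:h} now gives
\begin{align}
F(x+1)&=e^\eps F(x)+\delta,&&-r\le x\le0,\label{eq:leftd}\\
1-F(x)&=e^\eps(1-F(x+1))+\delta,&&0\le x\le r.\label{eq:rightd}
\end{align}
Define $x_u\in I$ as before. For $u\sim v$, DP gives $F(x_v)\le e^\eps F(x_u)+\delta$ and $1-F(x_u)\le e^\eps(1-F(x_v))+\delta$. Comparing with \eqref{eq:leftd} or \eqref{eq:rightd} yields $x_v\le x_u+1$ if $x_u\le r$. If $x_u>r$, the same bound holds because $x_v\le r+1$. The rest of the proof is unchanged.
\end{proof}

\section{Rainbow DP Examples}
\begin{example}
Let $e^\eps=2$, $\delta=0$, and $(B_0,R_0,G_0)=(\frac1{16},\frac3{16},\frac34)$. The thresholds are $-\frac52$ and $-\frac12$. At depth $i$, the mechanism outputs \texttt{red} if $Z$ lies in the window $(i-\frac52,\,i-\frac12]$, \texttt{blue} if $Z$ lies to its left, and \texttt{green} if $Z$ lies to its right. This gives
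\[
\begin{array}{c|cccccc}
i&0&1&2&3&4&5\\ \hline
32B^*_i&2&4&8&16&24&28\\
32R^*_i&6&12&16&12&6&3\\
32G^*_i&24&16&8&4&2&1
\end{array}
\]
with $\tau_R=1$ and $\tau_B=3$. The three regimes for \texttt{red} found in \cite{Zhou} correspond to the three positions of the window. It lies to the left of $0$ for $i=0$, so the next step doubles its mass. It contains $0$ for $i=1,2$. It lies to the right of $0$ for $i\ge3$, so every further step halves its mass.
\end{example}

\begin{example}
Let $e^\eps=2$ and $\delta=0.1$, and take two colors with boundary distribution $(0.5,0.5)$. By \eqref{eq:rightd}, the optimal distribution at depth $1$ is $(0.8,0.2)$. The recursion in the arXiv version of \cite[Thm.~4]{Gu},
\[
s\mapsto\min\big\{1,\ \min\{e^\eps s,\,1-e^{-\eps}(1-s)\}+\delta\big\},
\]
gives $(0.85,0.15)$ instead. This is not private, since $0.5>2\cdot0.15+0.1$. The second branch should add $e^{-\eps}\delta$ in place of $\delta$, as in \cite[Lem.~6.1]{AS}. The case $\delta=0$ is unaffected, and Theorem~\ref{thm:approx} confirms the existence and uniqueness statement of \cite{Gu} for $\delta>0$.
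\end{example}

\end{document}
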